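# On the sample complexity of spectrally bounded deep networks: how the activation function sets the rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep networks of unlimited width and input dimension whose weights are constrained only in spectral norm. Vardi, Shamir and Srebro showed that such networks have infinite sample complexity for ReLU and finite sample complexity for certain power series. General activation functions were left open, as was depth greater than one for everything but monomials.

We give an explicit recursion over the layers that bounds the Rademacher complexity for every Lipschitz activation function, every fixed depth and all norm bounds, with or without biases. It is tight up to logarithmic factors whenever a neuron can have nonzero slope at the origin. For smooth activations such as tanh, with $L$ hidden layers of norm $B\ge1$, the sample complexity is $\tilde\Theta(B^{L(L+3)}/\epsilon^2)$. With biases, depth does not worsen the exponent of $1/\epsilon$. Without biases it can: for one differentiable activation function the sample complexity is $\tilde\Theta(\epsilon^{-2L-2})$ at every depth $L$. We also characterize exactly when the sample complexity is finite.

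## 1 Introduction

A linear predictor of bounded Euclidean norm can be learned from a number of samples that does not depend on the dimension. For a neural network, the closest analogue of this constraint is a bound on the spectral norm of each weight matrix:
$$
f(x)=u^T\sigma\big(W^L\cdots\sigma(W^1x)\big),\qquad \|x\|\le 1,\quad \|u\|\le 1,\quad \|W^\ell\|\le B_\ell. \tag{1}
$$
How many samples does this class require when the widths and the input dimension are arbitrary?

Vardi, Shamir and Srebro [17] found that the answer depends on $\sigma$. If $\sigma$ has a kink at the origin, no finite number suffices. If $\sigma(z)=\sum_{j\ge1} a_jz^j$ and $L=1$, then $(\sum_j|a_j|B_1^j/\epsilon)^2$ samples suffice. This bound is exponential in $B_1^2$ for the error function, and infinite for tanh once $B_1\ge\pi/2$. For $L\ge2$ their results cover only $\sigma(z)=z^k$. These results leave open which activation functions admit a size-independent bound, and what the bound is. We answer both questions. Throughout, $r_\ell=B_1\cdots B_\ell$.

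**A formula for the rate.** We measure nonlinearity by a modulus $\mu(t,\theta)$, which compares increments of relative size $\theta$ inside a window of radius at most $t$. We show that layer $\ell$ can merge $k$ separate learning problems into one, and that doing so reduces a signal of relative size $\theta$ to $\mu(r_\ell/\sqrt k,\theta)$. Choosing the best $k$ at each layer gives a tree-shaped network. Our main result is that no network does better than the best such tree, up to logarithmic factors (Theorems 3.1 and 4.1).

**Smooth activations.** For tanh, the error function, the sigmoid, softplus and GELU, and all $r_\ell\ge1$, the sample complexity is
$$
\tilde\Theta\big((r_1r_2\cdots r_L)^2\,r_L^2/\epsilon^2\big).
$$
At fixed depth it is polynomial in the norms. The factor $(r_1\cdots r_L)^2$, which is absent for linear networks, is necessary.

**The role of depth.** Activation functions that behave near the origin like $z+|z|^{3/2}$ and like $z+z^2\sin(1/z)$ both need $\tilde\Theta(\epsilon^{-4})$ samples with one hidden layer. With $L$ hidden layers the first still needs $\tilde\Theta(\epsilon^{-4})$, while the second needs $\tilde\Theta(\epsilon^{-2L-2})$. Hence the rate of shallow networks does not determine the rate of deep ones.

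### 1.1 Discussion and related work

**Do existing norm-based bounds answer the question?** The spectrally normalized bounds of [4, 14] also involve a $(2,1)$-norm or a Frobenius norm, both unbounded on the class (1). The size-independent bounds of [9, 18] assume Frobenius constraints. Magen and Shamir [13] give a bound for deep networks that needs a Frobenius constraint on the first layer only. They and Daniely and Granot [7] also treat one hidden layer at bounded Frobenius distance from a reference matrix. The closest work is [17], and the basic block of our lower bound is a deterministic relative of its random sign construction.

**Which ingredients are known?** Liu, Zhu and Belkin [12] bound the Hessian of a wide network by pairing the $\ell_1$ mass of a layer's second-order term with the $\infty$-norm of the vector that reads the layer out. We use this pairing in Section 3.1 and in the proof of Theorem 5.1. The passage from worst-case Rademacher complexity to $\ell_\infty$ covers, and from there to a localized bound, follows Srebro, Sridharan and Tewari [15]; see also [8]. Bounds that exploit rarely active neurons appear in [3, 11], where sparsity is an assumption.

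Our induction uses a version of Peetre's $K$-functional [5], in the manner of nonlinear interpolation [16]. The new steps are a decomposition of the activation by scale, with a different approximation of the previous layer fed to each scale, and the tree that matches it.

**What is left undetermined?** The upper and lower bounds differ by a factor $(\log n)^{3L}$ times a constant that depends on $L$ and the activation. If the rate is only polylogarithmic in $n$, the upper bound may be uninformative, and we then prove only the qualitative Theorem 5.1(a). We do not determine the rate at a prescribed finite width or input dimension.

## 2 Notation and Basic Results on the Modulus of Nonlinearity

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[k]=\{1,\dots,k\}$, and $\Lambda=\log_2(2n)$, where $n$ is the sample size. The signs $\xi_i\in\{\pm1\}$ are independent and uniform. The letter $C$ denotes absolute constants. The symbols $\lesssim$ and $\asymp$ hide constants that depend on $L$ and the activation, and $\tilde O,\tilde\Theta$ also hide logarithmic factors.

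Let $\mathcal G$ be a nonempty family of $1$-Lipschitz functions $g:\mathbb R\to\mathbb R$ with $g(0)=0$. Other Lipschitz constants can be absorbed into the norm bounds. Given $L\ge1$ and $B_1,\dots,B_L>0$, let $\mathcal F$ be the class of networks
$$
h^0=x,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell_j=g^\ell_j(z^\ell_j),\qquad f(x)=u^Th^L,
$$
with $g_j^\ell\in\mathcal G$, $\|W^\ell\|\le B_\ell$, $\|u\|\le1$ and arbitrary finite dimensions. For $\|x\|\le1$ we have $\|h^\ell\|\le\|z^\ell\|\le r_\ell$. We set $r_0=1$. Two families are of main interest.

- **No biases:** $\mathcal G=\{\sigma\}$. This is the class (1).
- **Arbitrary biases:** $\mathcal G_\sigma=\{\sigma(b+\cdot)-\sigma(b):b\in\mathbb R\}$. Then $\mathcal F$ consists of the functions $F(x)-F(0)$, where $F$ is a network with activation $\sigma$ and unconstrained biases. To see this, take $b$ to be each neuron's preactivation at $x=0$.

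The Rademacher complexity and the sample complexity are
$$
R_n=\sup_{\|x_1\|,\dots,\|x_n\|\le1}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\xi_if(x_i),\qquad n(\epsilon)=\inf\{n:R_n\le\epsilon\}.
$$
Remark 4.1 relates them to the risk of arbitrary learning algorithms.

### 2.2 The modulus and the rate function

**Definition 2.1 (Modulus of nonlinearity).** For $t,\theta>0$, let
$$
\mu(t,\theta)=\sup\frac{|g(a+h)-g(a)-g(b+h)+g(b)|}{2s},
$$
where the supremum is over $g\in\mathcal G$, $0<s\le t$, $0\le h\le\theta s$, and $a,b$ with $a,a+h,b,b+h\in[-s,s]$.

Write $a_g(s)=(g(s)-g(-s))/(2s)$ for the secant slope of $g$ on $[-s,s]$. The following facts are proved in Appendix A.

**Proposition 2.1.**

(a) *$\mu$ is nondecreasing in each argument, and $\mu(t,\theta)\le\theta$.*

(b) *$\mu(t,m\theta)\le m\,\mu(t,\theta)$ for every positive integer $m$. In particular, $\mu(t,\theta)\ge\theta\mu(t,1)/2$ for $\theta\le1$.*

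(c) *Let $g\in\mathcal G$ and $s\le t$. On any subinterval of $[-s,s]$ of length at most $2\theta s$, the function $g$ differs from its chord by at most $2s\mu(t,\theta)$. In particular, $|g(v)-a_g(s)v|\le4s\mu(t,1)$ for $|v|\le s$.*

**Definition 2.2 (Rate function).** Let $T_\ell(1,\theta)=\theta$, and let $T_\ell(k,\theta)=\mu(r_\ell/\sqrt k,\theta)$ for integers $k\ge2$. For real $N\ge1$, define
$$
\varphi_0(N)=N^{-1/2},\qquad \varphi_\ell(N)=\max_{1\le k\le N}T_\ell\big(k,\varphi_{\ell-1}(N/k)\big). \tag{2}
$$

By Proposition 2.1(a), $N^{-1/2}\le\varphi_\ell(N)\le1$. Unrolling the recursion shows that $\varphi_L(n)$ is the largest value of $\theta_L$ over all *chains*
$$
k_1\cdots k_L\le n,\qquad \theta_0=\sqrt{k_1\cdots k_L/n},\qquad \theta_\ell=T_\ell(k_\ell,\theta_{\ell-1}). \tag{3}
$$
Along every chain, $1\ge\theta_0\ge\theta_1\ge\dots\ge\theta_L$.

## 3 Upper bound: networks with an arbitrary Lipschitz activation

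### 3.1 One hidden layer

We begin with a simple case that shows why the width can disappear. Let $L=1$, $\mathcal G=\{\sigma\}$ and $|\sigma''|\le\beta$. Then $f(x)=\sigma'(0)u^Tz+\sum_ju_j\rho(z_j)$, where $z=W^1x$ and $|\rho(v)|\le\beta v^2/2$. As in [12], Hölder's inequality gives
$$
\Big|\sum_{j:|u_j|\le\tau}u_j\rho(z_j)\Big|\le\tau\sum_j|\rho(z_j)|\le\tau\beta r_1^2/2. \tag{4}
$$
Thus the neurons with small output weights add up to a nearly linear function, however many there are. The other output weights have $\ell_1$ norm at most $1/\tau$. This yields $R_n=O(\tau+1/(\tau\sqrt n))$, which is $O(n^{-1/4})$ for the best $\tau$.

To do better, we use the fact that a vector of norm $r$ has at most $r^2/t^2$ coordinates of absolute value above $t$. We state the resulting bound in a form that applies to any layer.

Let $H$ be the space of finitely supported real sequences with the Euclidean norm. On a fixed sample, the values of a layer form a tuple $z=(z_1,\dots,z_n)\in H^n$, where $z_{ij}$ is the value of neuron $j$ on input $i$. A set $Z\subset H^n$ has *radius* $r$ if $\|z_i\|\le r$ for all $z\in Z$ and all $i$. Define
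$$
\mathcal C(Z)=\max_{\emptyset\ne I\subset[n]}\frac1{\sqrt{|I|}}\ \mathbb E\sup_{z\in Z}\Big\|\sum_{i\in I}\xi_iz_i\Big\|.
$$
This quantity is subadditive under Minkowski sums. If $B\circ Z=\{(Wz_i)_i:z\in Z,\ \|W\|\le B\}$, then $\mathcal C(B\circ Z)\le B\,\mathcal C(Z)$.

**Proposition 3.1.** *Let $Z$ have radius $r$, and let $t>0$. Let $Z'$ consist of all tuples $(\rho_j(z_{ij}))_{i,j}$, where $z\in Z$ and each $\rho_j$ is $1$-Lipschitz and vanishes on $[-t,t]$. Then*
$$
\mathcal C(Z')\le C\Lambda^2\,(r/t)\,\mathcal C(Z).
$$

The proof is in Appendix B. A general activation is a sum of such pieces, one for each dyadic scale $t$, plus a nearly linear remainder.

### 3.2 Two hidden layers

A second layer raises a new difficulty. The fine-scale pieces of the first layer may be small in norm and yet have large complexity, so it pays to drop them and count them as error. The best cutoff depends on which piece of the second layer receives the result, because a piece at scale $t$ multiplies complexity by $r/t$. We therefore keep track of all cutoffs at once.

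**Definition 3.1.** A set $Z'$ *$\delta$-approximates* $Z$ if every $z\in Z$ has some $z'\in Z'$ with $\max_i\|z_i-z'_i\|\le\delta$. For $N\ge1$, let
$$
K(Z,N)=\inf\big\{\delta+\mathcal C(Z')/\sqrt N:\ Z'\ \delta\text{-approximates }Z\big\}.
$$

Directly from the definition,
$$
\frac1n\,\mathbb E\sup_{z\in Z}\Big\|\sum_{i=1}^n\xi_iz_i\Big\|\le K(Z,n),\qquad K(B\circ Z,N)\le B\,K(Z,N). \tag{5}
$$
Let $\mathcal G(Z)$ be the set of tuples $(g_j(z_{ij}))_{i,j}$ with $z\in Z$ and $g_j\in\mathcal G$. The next proposition, proved in Appendix C, shows that one layer acts on $K$ as one step of (2).

**Proposition 3.2.** *Let $Z$ have radius $r_\ell$, and let $D\ge1$. Suppose that $K(Z,N)\le Dr_\ell\,\varphi_{\ell-1}(N)$ for all $N\in[1,n]$. Then*
$$
K(\mathcal G(Z),N)\le C\Lambda^3Dr_\ell\,\varphi_\ell(N)\qquad\text{for all }N\in[1,n].
$$

### 3.3 Multilayer networks

**Theorem 3.1.** *For every family $\mathcal G$, every depth $L$, all $B_1,\dots,B_L>0$ and every $n$,*
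$$
R_n\le(C\Lambda^3)^L\,r_L\,\varphi_L(n).
$$

*Proof.* Fix a sample, and let $Z_0=\{(x_1,\dots,x_n)\}$ and $Z_\ell=\mathcal G(B_\ell\circ Z_{\ell-1})$. Since $\mathcal C(Z_0)\le1$, we have $K(Z_0,N)\le\varphi_0(N)$. By (5), Proposition 3.2 and induction,
$$
K(Z_\ell,N)\le(C\Lambda^3)^\ell r_\ell\,\varphi_\ell(N)\qquad\text{for }N\in[1,n].
$$
The supremum over $u$ turns the Rademacher average into the average of norms in (5), with $Z=Z_L$. ∎

## 4 The upper bound is attained by tree-shaped networks

The lower bound requires that a layer can pass a signal on linearly.

**Assumption 4.1.** Some $g_*\in\mathcal G$ has a one-sided derivative at $0$ of absolute value $\lambda>0$.

With biases, this holds for every nonconstant Lipschitz $\sigma$. Without biases, it holds for ReLU and whenever $\sigma'(0)\ne0$.

**Theorem 4.1.** *Under Assumption 4.1 there is $c=c(L,\lambda)>0$ with the following property. For every $n$ there are unit vectors $x_1,\dots,x_n$, numbers $v_i(0),v_i(1)$, and networks $f_y\in\mathcal F$ indexed by $y\in\{0,1\}^n$, such that*
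$$
f_y(x_i)=v_i(y_i),\qquad v_i(1)-v_i(0)\ge c\,r_L\,\varphi_L(n).
$$
*Consequently,*
$$
\tfrac c2\,r_L\,\varphi_L(n)\ \le\ R_n\ \le\ (C\Lambda^3)^L\,r_L\,\varphi_L(n).
$$

The construction is in Appendix D. It splits the inputs into about $k_1\cdots k_L$ groups, each fitted with margin of order $\theta_0$ by its own linear predictor. These predictors are orthogonal, so together they have spectral norm at most one. They form the leaves of a tree with branching of order $k_\ell$ at layer $\ell$. Each input also carries the address of its leaf, which sets the operating points of the neurons on the path to the root.

**Remark 4.1 (Arbitrary learners).** Under the absolute loss, empirical risk minimization has expected excess risk $O(R_n)$, by symmetrization and contraction [10]. Conversely, apply Theorem 4.1 with $2n$ points, draw inputs uniformly from them, and label them by $f_y$ for a uniformly random $y$. With probability at least $1/2$, a test point is absent from a sample of size $n$, and its bit $y_i$ is then independent of the sample. Every learner therefore has expected error at least $\frac c4r_L\varphi_L(2n)$. By Proposition 2.1(b), this is at least $\frac c8r_L\varphi_L(n)$. Up to logarithmic factors, $r_L\varphi_L(n)$ is thus the minimax rate, with or without label noise.

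## 5 Sample complexity for specific activation functions

The results of this section are proved in Appendix E. We first determine when spectral norms suffice at all.

**Theorem 5.1.** *Fix $\mathcal G$, $L$ and $B_1,\dots,B_L>0$.*

(a) *$n(\epsilon)$ is finite for every $\epsilon>0$ if and only if $\mu(t,1)\to0$ as $t\to0$.*

(b) *Under Assumption 4.1, $R_n=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $\mu(t,1)=O(t^\alpha)$ for some $\alpha>0$. In that case $n(\epsilon)=\tilde O(\epsilon^{-2-2L/\alpha})$.*

Neither criterion involves the depth. The rates do.

**Corollary 5.1 (Hölder continuous derivative).** *Let $\sigma'$ be $\alpha$-Hölder with $0<\alpha\le1$, and let all $r_\ell\ge1$. With or without biases,*
$$
n(\epsilon)=\tilde O\big((r_1\cdots r_L)^2\,(r_L/\epsilon)^{2/\alpha}\big)\qquad\text{for }\epsilon\le r_L.
$$
*Under Assumption 4.1, and for $\epsilon/r_L$ below a constant, this is tight in each of two cases:*

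1. *$\alpha=1$ and $\sigma$ is not affine;*
2. *$|\sigma(s)+\sigma(-s)-2\sigma(0)|\gtrsim s^{1+\alpha}$ for all small $s>0$.*

Taking $\alpha=1$ and $B_\ell=B\ge1$ gives $\tilde\Theta(B^{L(L+3)}/\epsilon^2)$.

**Corollary 5.2 (With biases, the layers multiply).** *Let $\mathcal G=\mathcal G_\sigma$ with $\sigma$ nonconstant. Up to a factor $(4\Lambda)^L$, the rate $\varphi_L(n)$ equals*
$$
\max_{k_1\cdots k_L\le n}\sqrt{\frac{k_1\cdots k_L}{n}}\ \prod_{\ell=1}^LT_\ell(k_\ell,1).
$$
*If $R_n=O(n^{-\gamma})$ with $\gamma>0$ for one hidden layer and some $B_1$, then $R_n=\tilde O(n^{-\gamma})$ for every fixed depth and all fixed norm bounds.*

**Corollary 5.3 (Without biases, each layer can raise the exponent).** *Let $\sigma(z)=\frac14\big(z+z^2\sin(1/z)\big)$ with $\sigma(0)=0$. Let $\mathcal G=\{\sigma\}$ and $B_1=\dots=B_L=1$. Then*
$$
n(\epsilon)=\tilde\Theta(\epsilon^{-2L-2}).
$$

This example attains the exponent in Theorem 5.1(b) with $\alpha=1$. Table 1 collects the rates.

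| Activation | Biases | Sample complexity, up to logarithms |
|---|---|---|
| smooth and not affine | with or without | $(r_1\cdots r_L)^2(r_L/\epsilon)^2$ |
| derivative $\alpha$-Hölder, case 2 above | with or without | $(r_1\cdots r_L)^2(r_L/\epsilon)^{2/\alpha}$ |
| $\frac14(z+z^2\sin(1/z))$, unit norms | without | $\epsilon^{-2L-2}$ |
| $\mu(t,1)\not\to0$, such as ReLU [17] | with or without | infinite |

*Table 1: Sample complexity at small $\epsilon$ with $L$ hidden layers of unlimited width, under Assumption 4.1.*

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

[2] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] P. Awasthi, N. Dikkala, P. Kamath and R. Meka. Learning neural networks with sparse activations. *COLT*, 2024.

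[4] P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[5] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[6] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.

[8] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[9] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] X. Li, Z. Sha, J. Jiang, J. Gao and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.

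[12] C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

[13] R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.

[14] B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

[15] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[16] L. Tartar. Interpolation non linéaire et régularité. *Journal of Functional Analysis*, 1972.

[17] G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

[18] A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

## A Proof of Proposition 2.1

(a) Monotonicity follows from the definition. Each of the two increments in the numerator has absolute value at most $h\le\theta s$.

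(b) Split both increments into $m$ steps of length $h/m$. All intermediate points stay in $[-s,s]$, so the triangle inequality gives the first claim. For the second, take $m=\lceil1/\theta\rceil\le2/\theta$.

(c) Let $E$ be $g$ minus its chord on the interval, and let $v$ maximize $|E|$. Let $h\le\theta s$ be the distance from $v$ to the nearer endpoint. Both points $v\pm h$ lie in the interval, and $E$ vanishes at one of them. Therefore
$$
|E(v)|\le|E(v+h)-2E(v)+E(v-h)|=|g(v+h)-2g(v)+g(v-h)|\le2s\mu(t,\theta).
$$
For the last claim, take the interval $[-s,s]$ and note that $g(v)-a_g(s)v=E(v)-E(0)$ for every $v$ in it. ∎

## B Proof of Proposition 3.1

We use the following scalar bound, proved in Appendix F.1.

**Lemma B.1.** *Let $t>0$, and let $S\subset\mathbb R^n$ satisfy $\mathbb E\sup_{v\in S}|\sum_{i\in I}\xi_iv_i|\le A\sqrt{|I|}$ for all $I\subset[n]$. There is a function $X\ge0$ of the signs, with $\mathbb EX\le CA\Lambda^2$, such that*
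$$
\Big|\sum_{i=1}^n\xi_i\rho(v_i)\Big|\le X\sqrt{\#\{i:|v_i|>t\}}
$$
*for all $v\in S$ and all $1$-Lipschitz $\rho$ vanishing on $[-t,t]$.*

Fix $I\subset[n]$. The set $S=\{(z_{ij})_{i\in I}:z\in Z,\ j\ge1\}\subset\mathbb R^I$ satisfies the hypothesis with $A=\mathcal C(Z)$. The same $X$ serves every neuron $j$, so
$$
\sum_j\Big(\sum_{i\in I}\xi_i\rho_j(z_{ij})\Big)^2\le X^2\,\#\{(i,j):i\in I,\ |z_{ij}|>t\}\le X^2\,|I|\,r^2/t^2.
$$
Taking square roots, the supremum and the expectation proves the proposition. ∎

## C Proof of Proposition 3.2

For $g\in\mathcal G$ and $t>0$, let $g^{[t]}$ be the continuous function that equals $g$ on $[-t,t]$ and has slope $a_g(t)$ outside this interval. The next lemma, proved in Appendix F.2, handles all scales below $t$ together. It chooses the slopes after seeing the sample.

**Lemma C.1.** *Let $z\in H^n$ satisfy $\|z_i\|\le r$ for all $i$, and let $g_j\in\mathcal G$. There is a diagonal matrix $M$ with $\|M\|\le1$ such that*
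$$
\big\|(g_j^{[t]}(z_{ij}))_j-Mz_i\big\|\le20\Lambda r\,\mu(t,1)\qquad\text{for all }i.
$$

Write $r=r_\ell$, fix $N\in[1,n]$, and let $P=\lfloor\log_4N\rfloor$, so that $P+1\le\Lambda$. For $0\le p\le P$, put
$$
t_p=r2^{-p},\qquad\eta_p=\varphi_{\ell-1}(N/4^p),\qquad\mu_p=\mu(t_p,\eta_p).
$$
We have $\mu_p\le T_\ell(4^p,\eta_p)$, with equality for $p\ge1$. Also $\eta_0=T_\ell(1,\eta_0)$ and $N/4^P<4$. Hence
$$
\mu_p\le\varphi_\ell(N),\qquad\eta_0\le\varphi_\ell(N),\qquad\eta_P\ge1/2. \tag{6}
$$

**Step 1: one approximation of $Z$ for each scale.** By hypothesis there are sets $Z_p$ that $\delta_p$-approximate $Z$, with
$$
\delta_p+2^p\,\mathcal C(Z_p)/\sqrt N\le2Dr\eta_p. \tag{7}
$$
If $\delta_p>r$, replace $(Z_p,\delta_p)$ by $(\{0\},r)$, which preserves (7). After discarding tuples that approximate no element of $Z$, we may assume that $Z_p$ has radius $2r$.

**Step 2: decomposition of the activation.** Fix $g\in\mathcal G$. On $[-r,r]$,
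$$
g=g^{[t_P]}+\sum_{p=0}^{P-1}d_p,\qquad d_p=g^{[t_p]}-g^{[t_{p+1}]}.
$$
Let $h_p=t_p/(2\lceil1/\eta_p\rceil)$, so that $\eta_pt_p/4\le h_p\le\eta_pt_p/2$. The grid $h_p\mathbb Z$ contains $\pm t_p$ and $\pm t_{p+1}$. Let $\tilde d_p$ be the piecewise linear interpolant of $d_p$ on this grid. It has three properties.

(i) *It vanishes on $[-t_{p+1},t_{p+1}]$*, because $d_p$ does.

(ii) *It is $8\mu_p/\eta_p$-Lipschitz.* By Definition 2.1, the chord slopes of $g$ on any two grid cells in $[-t_p,t_p]$ differ by at most $2t_p\mu_p/h_p\le8\mu_p/\eta_p$. Both $a_g(t_p)$ and $a_g(t_{p+1})$ are averages of these chord slopes. Every nonzero slope of $\tilde d_p$ is obtained by subtracting $a_g(t_{p+1})$ from one of these chord slopes or from $a_g(t_p)$.

(iii) *It satisfies $|d_p(v)-\tilde d_p(v)|\le4\mu_p|v|$.* The difference vanishes unless $t_p/2\le|v|\le t_p$. On each cell in that range, $d_p$ is $g$ minus an affine function, so Proposition 2.1(c) bounds the difference by $2t_p\mu_p$.

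**Step 3: the approximating set.** Consider an element of $\mathcal G(Z)$, given by $z\in Z$ and functions $g_j$. Let $\tilde d_{p,j}$ be the interpolants built from $g_j$, let $z^{(p)}\in Z_p$ approximate $z$, and take $M$ from Lemma C.1 with $t=t_P$. We approximate the element by
$$
w_i=Mz^{(0)}_i+\sum_{p=0}^{P-1}\big(\tilde d_{p,j}(z^{(p)}_{ij})\big)_j.
$$
By (6) and Proposition 2.1(b), $\mu(t_P,1)\le2\mu_P$. Together with (ii) and (iii), this bounds the error at every $i$ by
$$
\delta=40\Lambda r\mu_P+\delta_0+\sum_{p<P}\Big(4r\mu_p+\frac{8\mu_p}{\eta_p}\delta_p\Big).
$$
Let $Z'$ be the set of all tuples $w$ obtained in this way. By (i) and (ii), Proposition 3.1 applies to the $p$-th summand after division by its Lipschitz bound, with radius $2r$ and threshold $t_{p+1}$. Since $2r/t_{p+1}=2^{p+2}$, subadditivity gives
$$
\mathcal C(Z')\le\mathcal C(Z_0)+C\Lambda^2\sum_{p<P}\frac{\mu_p}{\eta_p}\,2^p\,\mathcal C(Z_p).
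$$
Combining the last two displays with (7), and then using (6),
$$
\delta+\frac{\mathcal C(Z')}{\sqrt N}\le C\Lambda^2Dr\Big(\eta_0+\sum_{p\le P}\mu_p\Big)\le C\Lambda^3Dr\,\varphi_\ell(N).\qquad∎
$$

## D Proof of Theorem 4.1

The following block merges $k$ orthogonal signals into one. It is constructed in Appendix F.3.

**Lemma D.1.** *Let $V>0$, $0<\theta\le1$, $k\ge2$ and $t\le V/(4\sqrt k)$, and suppose that $\mu(t,\theta)>0$. There are $g\in\mathcal G$, a unit vector $q$, and matrices $Q,Q'$ with $k$ columns, $\|Q\|\le V$ and $\|Q'\|\le V\theta$, such that*
$$
q^Tg(Qe_j+yQ'e_j)=o+y\Delta\qquad\text{for all }j\in[k],\ y\in\{0,1\}.
$$
*Here $g$ acts coordinatewise, $|o|\le V$, and $\Delta\ge V\mu(t,\theta)/8$.*

We first allow the network to contain *linear units*, which map $v\ge0$ to $\lambda v$. We remove them at the end. Note that $\lambda\le1$.

**The tree.** Fix a chain (3) with $\theta_L=\varphi_L(n)$. All its $\theta_\ell$ are positive. Put
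$$
E=144(L+1)\lambda^{-2L},\qquad k'_\ell=\max\{1,\lfloor k_\ell/E\rfloor\},\qquad m=\lceil n/(k'_1\cdots k'_L)\rceil.
$$
Then $k_\ell/(2E)\le k'_\ell\le k_\ell$. It follows that $m^{-1/2}\ge\theta_0/J$, where $J=\lceil\sqrt{2(2E)^L}\,\rceil$.

Let $\mathcal A_\ell=[k'_\ell]\times\dots\times[k'_L]$, and let $\mathcal A_{L+1}$ be a singleton. For $a\in\mathcal A_1$, write $a^\ell=(a_\ell,\dots,a_L)\in\mathcal A_\ell$. The inputs are
$$
x_{a,i}=(e_{a,i},\,e_{a^1},\dots,e_{a^L})/\sqrt{L+1},\qquad(a,i)\in\mathcal A_1\times[m].
$$
There are at least $n$ of them. Fix a labeling, and write $y=y_{a,i}$ for the label of the input under consideration.

**The invariant.** Let $c_\ell=\lambda^\ell r_\ell/\sqrt{L+1}$. We build the layers so that, on every input $x_{a,i}$, one linear map of norm at most $1$ sends $h^\ell$ to
$$
c_\ell\big((o_\ell+y\vartheta_\ell)\,e_{a^{\ell+1}},\ e_{a^{\ell+1}},\dots,e_{a^L}\big). \tag{8}
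$$
The numbers $o_\ell\in[-1,1]$ and $\vartheta_\ell\in[\theta_\ell/(24^\ell J),1]$ depend on neither the input nor the labeling. We call the first block the signal and the others the addresses.

For $\ell=0$, use the map $e_{a,i}\mapsto y_{a,i}e_a/\sqrt m$ on the first block and the identity on the others. This gives (8) with $o_0=0$ and $\vartheta_0=m^{-1/2}$.

**The inductive step.** Suppose that (8) holds for $\ell-1$. Let $s$ be its signal and $p=c_{\ell-1}e_{a^\ell}$ its first address. Then
$$
s-o_{\ell-1}p=c_{\ell-1}\vartheta_{\ell-1}\,y\,e_{a^\ell}.
$$
The matrix $W^\ell$ applies the map giving (8) and then a block diagonal map. The addresses other than $p$ are multiplied by $B_\ell$ and sent to linear units, which give them the required amplitude $c_\ell$. It remains to define a map of norm at most $B_\ell$ on $(s,p)$.

*Case 1: $k'_\ell=1$.* Identify $\mathcal A_\ell$ with $\mathcal A_{\ell+1}$, and send $B_\ell(s-o_{\ell-1}p)/2$ to linear units. This gives (8) with $o_\ell=0$ and $\vartheta_\ell=\vartheta_{\ell-1}/2$.

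*Case 2: $k'_\ell\ge2$.* Apply Lemma D.1 with
$$
V=B_\ell c_{\ell-1}/3,\qquad\theta=\vartheta_{\ell-1},\qquad k=k'_\ell,\qquad t=r_\ell/\sqrt{k_\ell}.
$$
The condition on $t$ holds because $k'_\ell\le k_\ell/E$. The modulus is positive by Proposition 2.1(b), since $\theta_\ell>0$.

Use one copy of the block for each element of $\mathcal A_{\ell+1}$, and let $\bar Q,\bar Q'$ be the resulting block diagonal matrices. Take as preactivation
$$
c_{\ell-1}^{-1}\big(\bar Qp+\vartheta_{\ell-1}^{-1}\bar Q'(s-o_{\ell-1}p)\big)=\bar Qe_{a^\ell}+y\bar Q'e_{a^\ell}.
$$
As a map of $(s,p)$, this has norm at most $3V/c_{\ell-1}=B_\ell$. Only the block indexed by $a^{\ell+1}$ receives a nonzero input. Reading each block out with $q$ therefore gives $(o+y\Delta)e_{a^{\ell+1}}$. Multiply this readout by $\lambda V\mu(t,\theta)/(8\Delta)\le\lambda$. Since $\lambda V=c_\ell/3$, we obtain (8) with $|o_\ell|\le1$ and $\vartheta_\ell=\mu(t,\vartheta_{\ell-1})/24$.

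In both cases $\vartheta_\ell\ge T_\ell(k_\ell,\vartheta_{\ell-1})/24$. By Proposition 2.1(b), this is at least $\theta_\ell/(24^\ell J)$, which completes the induction.

For $\ell=L$ the signal is a scalar of the form $u^Th^L$ with $\|u\|\le1$. Its values for the two labels differ by at least
$$
\frac{\lambda^L}{24^LJ\sqrt{L+1}}\ r_L\,\varphi_L(n).
$$

**Removing the linear units.** Replace each linear unit by $M$ neurons with activation $g_*$, scaling its incoming and outgoing weights by $\pm M^{-1/2}$. The spectral norms do not change. With suitable signs, the replacement computes a $1$-Lipschitz function $\pm\sqrt M\,g_*(\pm v/\sqrt M)$ that tends to $\lambda v$ for every $v\ge0$ as $M\to\infty$. The outputs therefore converge, and for large $M$ every gap is at least half of the one above.

Only $W^1$ depends on the labeling, and $W^1x_{a,i}$ depends on it only through $y_{a,i}$. The output thus has the form $v_{a,i}(y_{a,i})$. Keeping $n$ of the inputs proves the first claim. Choosing $y_i=(1+\xi_i)/2$ gives the lower bound on $R_n$. ∎

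## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

**Part (a), sufficiency.** Let $\mathcal F_\ell$ be the class with $\ell$ hidden layers and $R_n^{(\ell)}$ its Rademacher complexity. We have $R_n^{(0)}\le n^{-1/2}$. Suppose that $R_n^{(\ell-1)}\to0$.

Write $f\in\mathcal F_\ell$ as $\sum_ju_jg_j(z_j)$, and fix $\tau,D>0$. Call $j$ *light* if $0<|u_j|\le\tau$. For light $j$, let $s_j=D|u_j|$ and $a_j=a_{g_j}(s_j)$. Proposition 2.1(c) for $|v|\le s_j$, and the Lipschitz bound for $|v|>s_j$, give
$$
|g_j(v)-a_jv|\le4s_j\mu(D\tau,1)+2v^2/s_j.
$$
Summing over the light neurons yields the following analogue of (4):
$$
\sum_{j\text{ light}}|u_j|\,|g_j(z_j)-a_jz_j|\le4D\mu(D\tau,1)+2r_\ell^2/D. \tag{9}
$$
The function $\sum_{j\text{ light}}u_ja_jz_j$ belongs to $B_\ell\mathcal F_{\ell-1}$, whose complexity tends to zero.

The remaining weights have $\ell_1$ norm at most $1/\tau$, and each $z_j$ belongs to $B_\ell\mathcal F_{\ell-1}$. For any $\eta>0$, the family $\mathcal G$ has a finite uniform $\eta$-net on $[-r_\ell,r_\ell]$, say of size $M_\eta$. The contraction inequality [10, Theorem 4.12] states that composing with a $1$-Lipschitz function that vanishes at $0$ at most doubles $\mathbb E\sup|\sum_i\xi_if(x_i)|$. Hence the remaining neurons contribute at most
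$$
\big(\eta+2M_\eta B_\ell R_n^{(\ell-1)}\big)/\tau.
$$
Letting $n\to\infty$ and then $\eta\to0$ shows that $\limsup_nR_n^{(\ell)}$ is at most the right side of (9). Now let $\tau\to0$ and then $D\to\infty$.

**Part (a), necessity.** Suppose that $\mu(t,1)\ge\mu_*>0$ for all $t$. Apply Lemma D.1 with $V=B_1/2$, $\theta=1$, any $k\ge2$ and $t=V/(4\sqrt k)$. One of the values $o$ and $o+\Delta$, call it $v$, satisfies $|v|\ge V\mu_*/16$. Take the corresponding matrix, $Q$ or $Q+Q'$, and multiply its $j$-th column by $y_j\in\{0,1\}$. With this as $W^1$, we have $q^Th^1(e_j)=y_jv$.

Since $\mu_*>0$, there are arbitrarily small $\zeta$ with $g(\zeta)\neq0$ for some $g\in\mathcal G$. Each further layer can therefore be a single neuron with preactivation $y_j\zeta_\ell$ and output $y_jg_\ell(\zeta_\ell)$, where $g_\ell(\zeta_\ell)\ne0$. Choose the $\zeta_\ell$ successively, small enough to respect the norm bounds and independently of $k$. The resulting networks shatter $k$ points with a margin independent of $k$, so $\inf_nR_n>0$.

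**Part (b).** The chain $(n,1,\dots,1)$ gives $\varphi_L(n)\ge\mu(r_1/\sqrt n,1)$. If $R_n=O(n^{-\gamma})$, Theorem 4.1 and monotonicity then give $\mu(t,1)=O(t^{2\gamma})$.

Conversely, let $\mu(t,1)=O(t^\alpha)$. Along any chain, $\theta_L\le\theta_0$ and $\theta_L\le\theta_\ell=O(k_\ell^{-\alpha/2})$ for every $\ell$. Hence
$$
\theta_L^{1+L/\alpha}=O\big(\theta_0(k_1\cdots k_L)^{-1/2}\big)=O(n^{-1/2}),
$$
and Theorem 3.1 completes the proof. ∎

### E.2 Proof of Corollary 5.1

Let $\bar r=r_1\cdots r_L$. By Theorems 3.1 and 4.1, it suffices to compare $\varphi_L(n)$ with $\min\{1,\bar r/\sqrt n\}^\alpha$.

The numerator in Definition 2.1 is $\lesssim h|a-b|^\alpha$. Since $r_\ell\ge1$, it follows that
$$
T_\ell(k,\theta)\lesssim\theta\min\{1,r_\ell/\sqrt k\}^\alpha\qquad\text{for all }k\ge1. \tag{10}
$$
A chain with $\kappa=k_1\cdots k_L$ thus has $\theta_L\lesssim\sqrt{\kappa/n}\,\min\{1,\bar r/\sqrt\kappa\}^\alpha$. This expression is nondecreasing in $\kappa\le n$, which gives the upper bound.

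In case 1, Proposition 2.1(c) shows that $\mu(t_0,1)>0$ for some $t_0\ge1$. By Proposition 2.1(b), $T_\ell(k,\theta)\gtrsim\theta$ for $\theta\le1$ whenever $k=1$ or $k\le r_\ell^2/t_0^2$. Choose reals $N_\ell\in[1,r_\ell^2]$ with product $\min\{n,\bar r^2\}$, and put $k_\ell=\max\{1,\lfloor N_\ell/t_0^2\rfloor\}$. Then $\theta_L\gtrsim\theta_0\gtrsim\min\{1,\bar r/\sqrt n\}$.

In case 2, taking $a=0$, $b=-s$ and $h=s$ gives $\mu(t,1)\gtrsim\min\{1,t\}^\alpha$. By Proposition 2.1(b), the inequality (10) can be reversed for $\theta\le1$. Choose reals $N_\ell\ge1$ with product $n$, such that either $N_\ell\ge r_\ell^2$ for all $\ell$ or $N_\ell\le r_\ell^2$ for all $\ell$. The chain $k_\ell=\lfloor N_\ell\rfloor$ gives the matching bound. ∎

### E.3 Proof of Corollary 5.2

We claim that, for $\theta\le1$,
$$
\tfrac12\theta\,\mu(t,1)\le\mu(t,\theta)\le\theta\big(4+\log_2(1/\theta)\big)\mu(t,1). \tag{11}
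$$
The left inequality is Proposition 2.1(b). For the right one, take $g,s,h,a,b$ as in Definition 2.1 with $h>0$, and let $S_h(a)=(g(a+h)-g(a))/h$. Because biases are allowed, the window in that definition can be centered anywhere. This has two consequences.

First, $|S_{h'}(a)-S_{2h'}(a)|\le\mu(t,1)$ for every $h'\le t$, and likewise at $b$. At most $\log_2(s/h)$ doublings take $h$ to some $h^*\in(s/2,s]$.

Second, $|S_{h^*}(v)-S_{h^*}(v')|\le2s\mu(t,1)/h^*\le4\mu(t,1)$ whenever $|v-v'|\le s$. Two such moves lead from $a$ to $b$.

Altogether, $|S_h(a)-S_h(b)|\le(8+2\log_2(s/h))\mu(t,1)$. Multiplying by $h/(2s)$ proves (11), since $x(4+\log_2(1/x))$ is increasing on $(0,1]$.

Along an optimal chain every $\theta_\ell$ is at least $n^{-1/2}$, so the factor $4+\log_2(1/\theta)$ is at most $4\Lambda$. Applying the right side of (11) to that chain, and the left side to all chains, gives the product formula.

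Finally, suppose that $R_n=O(n^{-\gamma})$ for $L=1$. Theorem 4.1 gives $\gamma\le1/2$, and the proof of Theorem 5.1(b) gives $\mu(t,1)=O(t^{2\gamma})$. At any depth and norm bounds we then have $T_\ell(k,1)=O(k^{-\gamma})$, so the product formula is $O(n^{-\gamma})$. ∎

### E.4 Proof of Corollary 5.3

Let $\nu(z)=z^2\sin(1/z)$ with $\nu(0)=0$. Since $|\nu'|\le3$, the function $\sigma$ is $1$-Lipschitz, and $\sigma'(0)=1/4$. The linear term cancels in Definition 2.1, and $|\nu(z)|\le z^2$. Hence $\mu(t,\theta)\le\min\{\theta,t\}$.

For the reverse bound, let $j$ be a positive integer and take
$$
s=\frac1{2\pi j},\qquad a=\frac1{2\pi j+\pi/2},\qquad h=s-a\le2s^2,\qquad b=0.
$$
Then $\nu(a+h)=0$, $\nu(a)=a^2\ge0.64s^2$ and $|\nu(h)|\le4s^4\le0.11s^2$. Therefore $\mu(s,2s)\ge s/16$. Choosing the largest such $s$ with $s\le\min\{t,\theta/2\}$ gives $\mu(t,\theta)\asymp\min\{\theta,t\}$ for $\theta\le1$.

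Along any chain it follows that
$$
\theta_L\asymp\min\big\{\sqrt{k_1\cdots k_L/n},\ k_1^{-1/2},\dots,k_L^{-1/2}\big\}.
$$
These $L+1$ numbers have product $n^{-1/2}$, so their minimum is at most $n^{-1/(2L+2)}$. The choice $k_\ell=\lfloor n^{1/(L+1)}\rfloor$ attains this up to a constant. Theorem 4.1 now gives the claim. ∎

## F Proofs of Technical Lemmas

### F.1 Proof of Lemma B.1

The case $A=0$ is trivial. Otherwise, after rescaling $S$, $t$ and $\rho$, we may assume $A=1$. Taking $|I|=1$ shows that $S\subset[-1,1]^n$.

**Covering numbers.** A set $I\subset[n]$ is *$\gamma$-shattered* by $S$ if there are levels $s_i$ such that every sign pattern $\xi$ admits some $v\in S$ with $\xi_i(v_i-s_i)\ge\gamma$ for all $i\in I$. We use the following form of the theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [1]; see also [2, Theorem 12.8].

> If $S\subset[-1,1]^n$, $0<\eta\le1$, and every $\eta/4$-shattered set has at most $d$ elements, then $S$ has an $\eta$-cover in $\ell_\infty$ whose size has logarithm at most $C(1+d)\log^2(2n/\eta)$.

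In our case a $\gamma$-shattered set satisfies $\gamma|I|\le\mathbb E\sup_v\sum_{i\in I}\xi_iv_i\le\sqrt{|I|}$. We may therefore take $d=16/\eta^2$.

**Approximations that do not increase any coordinate.** Let $P=\lceil\log_2\sqrt n\rceil\le\Lambda$ and $\pi_0(v)=0$. For $1\le p\le P$, assign to $v$ a nearest point of a $2^{-p-1}$-cover. Move each coordinate of that point toward zero by $2^{-p-1}$, stopping at zero, and call the result $\pi_p(v)$. Then
$$
|\pi_p(v)_i|\le|v_i|,\qquad\|\pi_p(v)-v\|_\infty\le2^{-p}.
$$
The number $M_p$ of distinct pairs $(\pi_p(v),\pi_{p-1}(v))$ satisfies $\log M_p\le C4^p\Lambda^2$.

**One pair.** Fix such a pair $(a,b)$. We have $\|a-b\|_\infty\le\delta:=3\cdot2^{-p}$. Let $J=\{i:\max(|a_i|,|b_i|)>t\}$, and define
$$
Y_{a,b}=|J|^{-1/2}\sup_\rho\Big|\sum_{i\in J}\xi_i\big(\rho(a_i)-\rho(b_i)\big)\Big|,
$$
with $Y_{a,b}=0$ if $J$ is empty.

Let $\chi_i$ be the signed indicator of the interval from $b_i$ to $a_i$, so that $\rho(a_i)-\rho(b_i)=\int_{-1}^1\rho'\chi_i$. Since $|\rho'|\le1$ almost everywhere,
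$$
\sqrt{|J|}\ \mathbb EY_{a,b}\le\int_{-1}^1\mathbb E\Big|\sum_{i\in J}\xi_i\chi_i(s)\Big|\,ds\le\int_{-1}^1\Big(\sum_{i\in J}\chi_i(s)^2\Big)^{1/2}ds\le\sqrt{2\delta|J|}.
$$
Thus $\mathbb EY_{a,b}\le2$. Changing one sign in $J$ changes $Y_{a,b}$ by at most $2\delta/\sqrt{|J|}$. By the bounded differences inequality, $Y_{a,b}-\mathbb EY_{a,b}$ is sub-Gaussian with variance proxy $\delta^2$. The maximal inequality for sub-Gaussian variables (see [6] for both) gives
$$
\mathbb E\max_{(a,b)}Y_{a,b}\le2+\delta\sqrt{2\log M_p}\le C\Lambda.
$$

**Summing over the levels.** Let $J(v)=\{i:|v_i|>t\}$. Every pair that arises from $v$ has $J\subset J(v)$. Outside $J(v)$, both $\rho(v_i)$ and $\rho(\pi_P(v)_i)$ vanish, so
$$
\sum_i|\rho(v_i)-\rho(\pi_P(v)_i)|\le|J(v)|/\sqrt n\le\sqrt{|J(v)|}.
$$
Telescoping over $p$ proves the lemma with $X=1+\sum_{p=1}^P\max Y_{a,b}$, where the $p$-th maximum is over the pairs at level $p$. ∎

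### F.2 Proof of Lemma C.1

Write $\mu=\mu(t,1)$. Fix $g\in\mathcal G$, and let $A(s)=a_g(\min\{s,t\})$, which is the secant slope of $g^{[t]}$ on $[-s,s]$. For every $s>0$,
$$
|g^{[t]}(v)-A(s)v|\le4\mu s\qquad\text{for }|v|\le s. \tag{12}
$$
For $s\le t$ this is Proposition 2.1(c). For $s>t$ it follows from the case $s=t$, because $g^{[t]}(v)-a_g(t)v$ is constant on each side of $[-t,t]$. Evaluating (12) at $v=\pm s/2$ gives $|A(s/2)-A(s)|\le8\mu$.

For neuron $j$, let $s_j=(\frac1n\sum_iz_{ij}^2)^{1/2}$. Then $\sum_js_j^2\le r^2$ and $|z_{ij}|\le\sqrt n\,s_j$. If $s_j=0$, set $M_{jj}=0$; this neuron contributes no error. Otherwise set $M_{jj}=A(s_j)\in[-1,1]$, computed from $g=g_j$.

For $v=z_{ij}$, let $p\ge0$ be the least integer with $2^ps_j\ge|v|$. Then $p\le\Lambda$ and $2^ps_j\le s_j+2|v|$. Applying (12) with $s=2^ps_j$ and then halving the scale $p$ times gives
$$
|g_j^{[t]}(v)-M_{jj}v|\le4\mu(s_j+2|v|)+8\mu p|v|\le4\mu s_j+16\mu\Lambda|v|.
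$$
The Euclidean norm of the right side over $j$ is at most $4\mu r+16\mu\Lambda r\le20\mu\Lambda r$. ∎

### F.3 Proof of Lemma D.1

Choose $g,s,h,a,b$ as in Definition 2.1 with
$$
|g(a+h)-g(a)-g(b+h)+g(b)|\ge s\mu(t,\theta).
$$
Define two real functions on the four-element field $\mathbb F_4$ by listing their values:
$$
\psi=(a,\ b+h,\ -a,\ -b-h),\qquad\chi=(h,\ -h,\ 0,\ 0).
$$
Both have mean zero, $|\psi|\le s$ and $|\chi|\le\theta s$. The means of $g(\psi+\chi)$ and $g(\psi)$ differ by at least $s\mu(t,\theta)/4$.

Let $M=4^d$ be the largest power of four with $s\sqrt M\le V$. Then $s\sqrt M>V/2$. Since $s\le V/(4\sqrt k)$, this gives $M>4k$. The space $\mathbb F_4^d$ has $(M-1)/3\ge k$ lines through the origin, so it contains pairwise linearly independent vectors $v_1,\dots,v_k$. Index the rows by $w\in\mathbb F_4^d$, and set
$$
Q_{w,j}=\psi(w\cdot v_j),\qquad Q'_{w,j}=\chi(w\cdot v_j).
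$$
For uniform $w$, the variables $w\cdot v_j$ are uniform and pairwise independent. Each of $Q$ and $Q'$ therefore has orthogonal columns, and $\|Q\|\le s\sqrt M\le V$ and $\|Q'\|\le V\theta$.

Let $q=\pm M^{-1/2}(1,\dots,1)$. For every $j$, the value $q^Tg(Qe_j+yQ'e_j)$ is $\pm\sqrt M$ times the mean of $g(\psi+y\chi)$. With the appropriate sign, it equals $o+y\Delta$, where
$$
|o|\le s\sqrt M\le V,\qquad\Delta\ge s\sqrt M\,\mu(t,\theta)/4\ge V\mu(t,\theta)/8.\qquad∎
$$
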